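\documentclass[twocolumn,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title{A Short Convergence Proof for Split Learning\\ with Feature Sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Importance-aware class-balanced sparsification (ICS), due to Kim, Huh and Choi, lowers the uplink cost of split learning (SL) by discarding feature channels. Its non-asymptotic convergence bound was derived through nested expansions of squared norms and a second-derivative estimate of the sparsification error. We give a short proof of that bound under the same assumptions, for every training horizon and arbitrary client weights. When the iterates are measured in the root-mean-square norm, one triangle inequality controls both the drift inside a round and the length of the round. Three more inequalities and an identity for masks finish the proof and yield smaller constants. The identity also shows that the original unbiasedness assumption forces the mask to be lossless. We therefore apply the same argument to lossy sparsifiers as well. We recover the original bound for them under two explicit conditions and show by example that neither condition can be omitted.
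\end{abstract}

\section{Introduction}
In split learning (SL), a client evaluates the first layers of a network and a server evaluates the rest. The features at the cut must cross the uplink at every step, which is costly in a wireless network. Kim, Huh and Choi \cite{kim} reduce this cost with \emph{importance-aware class-balanced sparsification} (\textbf{ICS}), in which the server scores the feature channels and the client sends only the best-scoring ones. Their main theorem \cite[Theorem~1]{kim} bounds the average squared gradient norm of sequential SL with \textbf{ICS}.

The proof in \cite{kim} works with expected squared norms. These obey no triangle inequality, so each sum must be expanded, bounded by the Cauchy--Schwarz inequality, and split into mean and variance. This is done once for the drift inside a round and again for the whole round, where a separate lemma handles the sparsification error.

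We take square roots first. A single bound on the root-mean-square size of an update then replaces both computations, and the theorem follows in a few lines. Table~\ref{tab:compare} compares the two proofs.

\begin{table}[t]
\caption{Comparison of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.2\linewidth}p{0.4\linewidth}p{0.24\linewidth}}
\hline
\textbf{Step} & \textbf{Proof in \cite{kim}} & \textbf{This paper}\\ \hline
Drift inside a round & Nested sums, Cauchy--Schwarz, variance split, sum of squares & Triangle inequality \eqref{eq:drift}\\
Length of a round & Second expansion and second variance split & \eqref{eq:drift} with $j=n$\\
Sparsification & Second-derivative estimates for server and client & Identity \eqref{eq:mask}\\ \hline
\end{tabular}
\end{table}

\subsection{Related Works}
\subsubsection{Incremental and Sequential Methods}
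The view of a pass over the clients as one gradient step with an error is classical; see Bertsekas and Tsitsiklis \cite{bt}. So is the idea of bounding drift by adding up step lengths, as in Nedi\'c and Bertsekas \cite{nb}. We use both ideas, together with the polarization step that also appears in \cite{kim}.

The closest result to our Lemma~\ref{lem:round} is due to Pauwels \cite[Corollary~1]{pauwels}. It allows any constant step size, but concerns exact, uniformly bounded gradients and equal weights, and its proof passes through squared drift estimates. Nguyen \emph{et al.} \cite{nguyen} and Mishchenko \emph{et al.} \cite{mishchenko} remove the gradient bound for shuffling methods, and Li and Lyu \cite{li} treat stochastic sequential training with a random client order. These three works obtain finer rates but restrict the step size in terms of the smoothness constant, which the theorem of \cite{kim} does not. We know of no proof of that theorem other than the original one.

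\subsubsection{Feature Compression in Split Learning}
Wang \emph{et al.} \cite{fedlite} and Zhou \emph{et al.} \cite{zhou} bound the gradient error caused by feature compression through second derivatives of the server-side loss, and obtain convergence to a neighborhood of stationarity. Zhou \emph{et al.} also point out that unbiased features need not give unbiased gradients. The error estimate in our extension is theirs, and we prove it again for completeness.

\subsection{Contributions}
\begin{itemize}
\item \textbf{Short proof at full strength:} We prove \cite[Theorem~1]{kim} from four inequalities and one identity, with no added assumption and with smaller constants.
\item \textbf{Role of the assumptions:} The proof shows that the heterogeneity term is needed only when the clients have unequal weights, and that an unbiased mask discards nothing.
\item \textbf{Extension to lossy sparsification:} The same four inequalities cover sparsifiers that do discard information, whether or not they bias the gradient.
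\end{itemize}

\subsection{Notations}
The Euclidean norm is $\|\cdot\|_2$. For random vectors we write
\begin{align*}
\langle X,Y\rangle=\EE[X^{\mathsf T}Y],\qquad \|X\|=\big(\EE\|X\|_2^2\big)^{1/2}.
\end{align*}
Thus a norm without a subscript is the root-mean-square norm. It satisfies the triangle inequality whatever the dependence between the summands, and conditional expectation does not increase it.

\section{System Model}
We use the sequential protocol of \cite{kim}. The model $\theta=(\theta_d,\theta_s)$ has a client part and a server part. An input produces a feature $z$ with $C$ channels at the client, from which the server computes logits $\hat y=f_s(z;\theta_s)$ and the cross-entropy loss $\mathcal L(\hat y,y)$. Client $k\in\{0,\dots,K-1\}$ has a dataset $\mathcal D_k$ and an empirical loss $F_k$. The global objective is the convex combination $F=\sum_k p_kF_k$, with $p_k$ proportional to $|\mathcal D_k|$.

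In each of $T$ rounds, the clients take turns performing $E$ steps each. We number the $n=KE$ steps of a round consecutively, so that step $j\in\{0,\dots,n-1\}$ belongs to client $k(j)=\lfloor j/E\rfloor$. A step has three stages.
\begin{enumerate}
\item \textbf{Feature Extraction:} The client samples a mini-batch of size $B$ and computes its features $z_1,\dots,z_B$.
\item \textbf{Sparsification:} At each spatial position, the \textbf{ICS} operator $\mathcal S:\mathbb R^C\to\mathbb R^C$ leaves $N$ channels unchanged and sets the others to zero. This gives $\tilde z_1,\dots,\tilde z_B$. We put $R=N/C$. The rule that selects the channels plays no role below.
\item \textbf{Model Update:} Let $h_b(w)=\mathcal L(f_s(w;\theta_s),y_b)$ and $J_b=\partial z_b/\partial\theta_d$. If the server receives $w$ for sample $b$, backpropagation returns
\begin{align}\label{eq:phi}
\Phi_b(w)=\big(J_b^{\mathsf T}\nabla_w h_b(w),\ \nabla_{\theta_s}h_b(w)\big).
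\end{align}
The mini-batch gradients without and with sparsification are $g=\frac1B\sum_b\Phi_b(z_b)$ and $\tilde g=\frac1B\sum_b\Phi_b(\tilde z_b)$. The update uses the latter:
\begin{align}\label{eq:update}
\theta^{t,j+1}=\theta^{t,j}-\eta\,\tilde g^{t,j}.
\end{align}
\end{enumerate}
Round $t$ starts at $\theta^{t,0}=\theta^t$ and ends at $\theta^{t,n}=\theta^{t+1}$. We denote by $\mathcal F^{t,j}$ the history before step $j$ of round $t$.

\section{Theoretical Analysis}
The following assumptions are those of \cite{kim}, in the same order.

\begin{assumption}\label{as:sparse}
We have $0<N<C$, and every input $x$ of $\mathcal S$ satisfies $\EE[\mathcal S(x)\mid x]=x$ and
\begin{align}\label{eq:contract}
\EE\big[\|\mathcal S(x)-x\|_2^2\mid x\big]\le(1-R)\|x\|_2^2.
\end{align}
\end{assumption}

\begin{assumption}\label{as:smooth}
Each $\nabla F_k$, and hence $\nabla F$, is $S$-Lipschitz. Moreover, $F\ge F(\theta^*)$.
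\end{assumption}

\begin{assumption}\label{as:noise}
Given $\mathcal F^{t,j}$, the stochastic gradient of step $(t,j)$ has mean $\nabla F_{k(j)}(\theta^{t,j})$ and variance at most $\sigma^2/B$.
\end{assumption}

\begin{assumption}\label{as:hetero}
For every $\theta$, we have $\frac1K\sum_k\|\nabla F_k(\theta)-\nabla F(\theta)\|_2^2\le\psi^2$.
\end{assumption}

\begin{assumption}\label{as:bounded}
At every step, $\|\nabla F_{k(j)}(\theta^{t,j})\|\le G$, and $\|z_b\|\le\delta$ for every sample $b$.
\end{assumption}

The wording of Assumption~\ref{as:noise} in \cite{kim} leaves open whether it refers to $g$ or to $\tilde g$, and the proof there applies it to both. We need it for only one of them, and either will do.

As in \cite{kim}, let $\Lambda^2=\Lambda_0^2(\Lambda_1^2+\Lambda_2^2\Lambda_3^2)$, where $\Lambda_0,\dots,\Lambda_3$ bound, in this order, the spectral norms of $\partial\mathcal L/\partial\hat y$, $\partial^2\hat y_\ell/\partial z\,\partial\theta_s$, $\partial^2\hat y_\ell/\partial z^2$ and $\partial z/\partial\theta_d$ for all classes $\ell$. We abbreviate
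\begin{gather*}
\mathcal A_T=\frac1T\sum_{t=0}^{T-1}\EE\|\nabla F(\theta^t)\|_2^2,\qquad \nu^2=\frac{\sigma^2}{B}+G^2,\\
\Delta=\EE[F(\theta^0)-F(\theta^*)].
\end{gather*}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:sparse}--\ref{as:bounded} hold, let $T\ge1$, and let $\eta=1/(KE\sqrt T)$. Then
\begin{align}\label{eq:new}
\mathcal A_T\le\frac{2\Delta}{\sqrt T}+2\psi^2+\frac{S^2\nu^2}{2T}+\frac{S\nu^2}{\sqrt T}.
\end{align}
In particular, the bound of \cite[Theorem~1]{kim} holds:
\begin{align}\label{eq:old}
\mathcal A_T\le{}&\frac{2\Delta}{\sqrt T}+2\psi^2+\frac{2S^2\nu^2}{3T}\nonumber\\
&+\frac{2S}{\sqrt T}\Big(\nu^2+\Lambda^2(1-R)B\delta^2\Big).
\end{align}
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:main}.
\end{IEEEproof}

Assumption~\ref{as:hetero} enters only to compare $\nabla F$ with the unweighted mean of the $\nabla F_k$. If the datasets have equal sizes, the two coincide, and the term $2\psi^2$ can be deleted however heterogeneous the data are.

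\begin{remark}\label{rem:lossless}
No sparsification term appears in \eqref{eq:new}, for the following reason. If Assumption~\ref{as:noise} refers to $\tilde g$, then $\sigma^2$ already includes the sparsification noise, and our proof does not use Assumption~\ref{as:sparse}. If it refers to $g$, we use the fact that an unbiased mask is lossless; see \eqref{eq:mask}. This fact means that Assumption~\ref{as:sparse} can hold only for inputs with at most $N$ nonzero channels. We have therefore imposed it only on the inputs that occur, whereas \cite{kim} imposes it on all of $\mathbb R^C$, where it cannot be met.
\end{remark}

\section{Extension to Lossy Sparsification}\label{sec:lossy}
In view of Remark~\ref{rem:lossless}, we now go beyond the hypotheses of \cite{kim}. We drop the unbiasedness of $\mathcal S$ and impose Assumption~\ref{as:noise} only on the unsparsified gradient $g$.

The value of $\Lambda$ now matters, so we fix two conventions. First, the derivative bounds hold on the segment from $z_b$ to $\tilde z_b$. Second, the log-softmax counts as the last server layer, so that $\mathcal L(\hat y,y)=-y^{\mathsf T}\hat y$ and we may take $\Lambda_0=1$. This changes neither the loss nor the algorithm. It makes $\partial\mathcal L/\partial\hat y$ the same at $z_b$ and at $\tilde z_b$, as \cite[Appendix~B]{kim} takes it to be. Put
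\begin{align*}
\varepsilon^2=\Lambda^2(1-R)\delta^2,\qquad \kappa=S/\sqrt T.
\end{align*}

\begin{theorem}\label{thm:lossy}
Let $\mathcal S$ be any compressor satisfying \eqref{eq:contract}. Let Assumptions~\ref{as:smooth}--\ref{as:bounded} hold, with Assumption~\ref{as:noise} referring to $g$, and let $\eta=1/(KE\sqrt T)$. Then
\begin{align}\label{eq:biased}
\mathcal A_T\le\frac{2\Delta}{\sqrt T}+\kappa(\nu+\varepsilon)^2+\Big(\psi+\varepsilon+\frac{\kappa(\nu+\varepsilon)}2\Big)^2.
\end{align}
Moreover, \eqref{eq:old} holds if both of the following conditions are met:
\begin{enumerate}
\item[(i)] at every step, $\tilde g-g$ has mean zero given the history and the mini-batch;
\item[(ii)] either $\kappa\le4B-2$, or $\|\nabla F(\theta^t)\|\le G$ for all $t$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:lossy}.
\end{IEEEproof}

Condition (ii) is mild. It holds whenever $T\ge S^2/4$, and it holds for every $T$ if $G$ bounds the local gradients uniformly in $\theta$. Condition (i) is substantial \cite{zhou}. Without it, \eqref{eq:biased} contains a sparsification term that does not vanish as $T$ grows.

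\begin{remark}
Neither condition can be omitted. Take $C=2$ and $N=E=B=1$. Give each client one sample with the fixed feature $(1,1)$, let $\mathcal S$ keep a uniformly random channel, and let $\theta$ be a scalar server parameter starting at $0$. Then \eqref{eq:contract} holds. The losses below are bounded for $w\in[0,1]^2$, so they become cross-entropies after adding a large constant and an unused class.

For (i), let $K=1$ and $h(w)=w_1w_2\sin\theta$. Then $F(\theta)=\sin\theta$ and $\psi=0$, while $\tilde g=0$ whichever channel is kept. Hence $\mathcal A_T=1$ for all $T$, although (ii) holds and the right side of \eqref{eq:old} tends to zero.

For (ii), let $K=4$ and $T=1$. Client $0$ has loss $4(w_1-w_2)\sin\theta$. The other clients have loss $\phi(\theta)$, where $\phi'(\theta)=S\max\{1-|\theta|,0\}$. Condition (i) holds. The first step moves to $\pm1$, where the model stays, so $G=0$ and $\sigma$ may be arbitrarily small. Here $\psi^2=3S^2/16$ and $\Delta=3S/8$, so the right side of \eqref{eq:old} is $3S^2/8+O(S)$. For large $S$, this is less than $\mathcal A_1=9S^2/16$.
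\end{remark}

\section{Conclusion}
The convergence bound for \textbf{ICS} depends on the updates only through their root-mean-square size and their conditional mean. Working directly with these two quantities gives a short proof with smaller constants. It also separates the optimization argument from the sparsifier, so that the same argument applies to lossy and biased compression.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We first bound $\mathcal A_T$ in terms of the size $H$ and the bias $\rho$ of the updates. Theorem~\ref{thm:main} needs only $\rho=0$.

\begin{lemma}\label{lem:round}
Let Assumptions~\ref{as:smooth} and~\ref{as:hetero} hold, and let $\eta=1/(n\sqrt T)$. Suppose that at every step $\|\tilde g^{t,j}\|\le H$ and $\|\EE[\tilde g^{t,j}\mid\mathcal F^{t,j}]-\nabla F_{k(j)}(\theta^{t,j})\|\le\rho$. Then
\begin{align}\label{eq:lemma}
\mathcal A_T\le\frac{2\Delta+SH^2}{\sqrt T}+\Big(\psi+\rho+\frac{SH}{2\sqrt T}\Big)^2.
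\end{align}
\end{lemma}
\begin{IEEEproof}
Put $\gamma=n\eta=1/\sqrt T$ and $r=\psi+\rho+S\gamma H/2$. Fix $t$, and let
\begin{align*}
u=\nabla F(\theta^t),\qquad v=\frac1n\sum_{j=0}^{n-1}\EE[\tilde g^{t,j}\mid\mathcal F^{t,j}].
\end{align*}
By \eqref{eq:update} and the triangle inequality,
\begin{align}\label{eq:drift}
\|\theta^{t,j}-\theta^t\|\le j\eta H,\qquad 0\le j\le n.
\end{align}
All clients take the same number of steps, so $\frac1n\sum_j\nabla F_{k(j)}(\theta^t)=\frac1K\sum_k\nabla F_k(\theta^t)$. This vector is within $\psi$ of $u$ by Assumption~\ref{as:hetero} and Jensen's inequality. Comparing it with $v$ term by term, using smoothness and \eqref{eq:drift}, gives
\begin{align}\label{eq:direction}
\|u-v\|\le\psi+\frac1n\sum_{j=0}^{n-1}(Sj\eta H+\rho)\le r.
\end{align}
In particular, $\|u\|\le H+r$ is finite. Since $u$ is $\mathcal F^{t,j}$-measurable for every $j$, we have $\langle u,\theta^{t+1}-\theta^t\rangle=-\gamma\langle u,v\rangle$. Smoothness of $F$ and \eqref{eq:drift} with $j=n$ therefore give
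\begin{align}\label{eq:descent}
\EE[F(\theta^{t+1})-F(\theta^t)]\le-\gamma\langle u,v\rangle+\frac S2\gamma^2H^2.
\end{align}
Finally, $\|u\|^2+\|v\|^2=2\langle u,v\rangle+\|u-v\|^2$, so \eqref{eq:direction} and \eqref{eq:descent} yield
\begin{align}\label{eq:oneround}
\|u\|^2\le\frac2\gamma\EE[F(\theta^t)-F(\theta^{t+1})]+S\gamma H^2+r^2.
\end{align}
Average over $t$. The first term telescopes to at most $2\Delta/(\gamma T)=2\Delta/\sqrt T$, which proves \eqref{eq:lemma}.
\end{IEEEproof}

To prove the theorem, we note that Assumption~\ref{as:noise} holds for $\tilde g$ under either reading. Indeed, suppose it is given for $g$. Each coordinate of $\mathcal S(x)$ is either that of $x$ or zero, so
\begin{align}\label{eq:mask}
\|x-\mathcal S(x)\|_2^2=x^{\mathsf T}\big(x-\mathcal S(x)\big).
\end{align}
The right side has mean zero given $x$ by Assumption~\ref{as:sparse}. Hence $\mathcal S(x)=x$ and $\tilde g=g$ almost surely.

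Assumptions~\ref{as:noise} and~\ref{as:bounded} now give $\|\tilde g^{t,j}\|^2\le\sigma^2/B+G^2$, so Lemma~\ref{lem:round} applies with $H=\nu$ and $\rho=0$. The inequality $(a+b)^2\le2a^2+2b^2$ turns \eqref{eq:lemma} into \eqref{eq:new}, and each term of \eqref{eq:new} is at most the corresponding term of \eqref{eq:old}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lossy}}\label{app:lossy}
We bound $m=\tilde g-g$ by the method of \cite{fedlite,zhou}. Under the conventions of Section~\ref{sec:lossy}, $-h_b$ is the true-class logit. The two blocks of the derivative of \eqref{eq:phi} with respect to $w$ thus have norms at most $\Lambda_2\Lambda_3$ and $\Lambda_1$. Hence $\Phi_b$ is $\Lambda$-Lipschitz on the segment from $z_b$ to $\tilde z_b$. Summing \eqref{eq:contract} over the spatial positions and using Assumption~\ref{as:bounded}, we obtain
\begin{align*}
\|m\|\le\frac\Lambda B\sum_{b=1}^B\|\tilde z_b-z_b\|\le\Lambda\sqrt{1-R}\,\delta=\varepsilon.
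\end{align*}
By Assumptions~\ref{as:noise} and~\ref{as:bounded}, $g$ is conditionally unbiased and $\|g\|\le\nu$. Lemma~\ref{lem:round} with $H=\nu+\varepsilon$ and $\rho=\varepsilon$ gives \eqref{eq:biased}.

Under (i), we may take $\rho=0$. Since $\langle g,m\rangle=0$, we may also take $H^2=\nu^2+\varepsilon^2$. Lemma~\ref{lem:round} then gives
\begin{align*}
\mathcal A_T\le\frac{2\Delta}{\sqrt T}+2\psi^2+\Big(\kappa+\frac{\kappa^2}2\Big)(\nu^2+\varepsilon^2).
\end{align*}
If $\kappa\le4B-2$, then $\kappa+\kappa^2/2\le2\kappa B$, and \eqref{eq:old} follows term by term. Otherwise $\kappa>2$, and (ii) gives $\mathcal A_T\le G^2\le2\kappa\nu^2$, which again implies \eqref{eq:old}. \hfill$\blacksquare$

\end{document}
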